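# Limits to Averaging in Nonparametric Matrix Completion, with Application to Treatment Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of an average over $m$ units and $\ell$ periods in a partially observed $N\times T$ panel whose means are $s$-Hölder functions of a latent $d$-dimensional unit state. No condition is placed on factor strength. We assume independent sub-Gaussian noise, independent missingness with observation probabilities bounded below, overlap of the latent states, and a local form of incoherence. For polynomially related $N$ and $T$, we determine the minimax rate up to logarithmic factors for all $s,d,m,\ell$. When $N\asymp T$ and $d<4s$, the rate stays at $N^{-2s/(4s+d)}$ while the group grows from $N^{d/(4s+d)}$ to $N^{4s/(4s+d)}$ entries. When $N\asymp T$, the rate that Choi, Kwon and Liao obtain under a signal strength condition is attainable only if the group contains a fixed fraction of the units or of the periods. Our upper bound uses exhaustive search.

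## 1 Introduction

Matrix completion is often a step towards estimating an average, such as the effect of a policy on a region over a decade. Choi, Kwon and Liao (2023), henceforth CKL, study such averages in the model

$$y_{it}=M_{it}+\varepsilon_{it},\qquad M_{it}=h_t(\zeta_i),\qquad i\le N,\ t\le T,\tag{1.1}$$

where the functions $h_t$ and the states $\zeta_i$ are unobserved and some outcomes are missing. For a group $\mathcal I\times\mathcal T$ of $m$ units and $\ell$ periods, the target is

$$\theta=\frac1{m\ell}\sum_{i\in\mathcal I}\sum_{t\in\mathcal T}M_{it}.$$

Apart from slowly growing factors, their standard error has order

$$r_0=(N\ell)^{-1/2}+(Tm)^{-1/2}.$$

Their theory requires the retained sieve factors to be strong and the remainder to be negligible. Smoothness of $h_t$ does not guarantee such a gap. We ask how much of the gain from averaging survives without it.

Let $\zeta_i\in[0,1]^d$ and let each $h_t$ be $s$-Hölder. Under the sampling, overlap and incoherence conditions of Section 3, and for polynomially related $N,T$, we show that the minimax error is, up to logarithmic factors,

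$$r=\min\{(m\ell)^{-1/2},\rho\},\qquad \rho=(Nm\ell)^{-\frac{s}{2s+d}}+(N\ell)^{-\frac12}+(NT)^{-\frac{s}{4s+d}}+T^{-\frac12}.\tag{1.2}$$

The rate $(m\ell)^{-1/2}$ is that of a weighted mean of the group's own outcomes. The rate $\rho$ is available by borrowing from other units. Its last two terms do not depend on the group, so they limit what averaging can achieve. For $N\asymp T$ and $d<4s$, there are three regimes.

| Group size | Order of $r$ |
|---|---|
| $m\ell\le N^{d/(4s+d)}$ | $(Nm\ell)^{-s/(2s+d)}$ |
| $N^{d/(4s+d)}\le m\ell\le N^{4s/(4s+d)}$ | $N^{-2s/(4s+d)}$ |
| $m\ell\ge N^{4s/(4s+d)}$ | $(m\ell)^{-1/2}$ |

For example, with Lipschitz functions of a scalar state, a group of $N^{4/5}$ entries is essentially as hard as a group of $N^{1/5}$ entries. Both have rate $N^{-2/5}$, compared with $N^{-1/3}$ for one entry.

Within this class of models, we make three contributions.

1. We prove a lower bound for all estimators. It holds even with complete data and Gaussian noise. For $N\asymp T$ and any $s$, it rules out the rate $r_0$ whenever $\max\{m,\ell\}=o(N)$.
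2. We attain (1.2) up to a factor $\sqrt{\log N}$, with unknown heteroskedasticity and unknown unit-specific observation probabilities. The latent states need not be identified.
3. For a single unit, with $N\asymp T$ and $d<4s$, we find the exact order of the risk. The middle regime then carries a factor $(\log N)^{s/(4s+d)}$.

### 1.1 Relation to the literature

Inference on entries and linear forms of a low-rank matrix with strong singular values is developed by Chen et al. (2019), Xia and Yuan (2021), Chernozhukov et al. (2023) and CKL. Bordino, Berrett and Klopp (2026) give matching bounds for bilinear forms, also under a signal-to-noise condition. Zhu (2019) proves impossibility results for linear factor models with weak factors.

For smooth nonlinear models, Xiang et al. (2021) study optimal recovery of the whole matrix. Feng (2023) and Deaner, Hsiang and Zeleneev (2025) give conditions under which entries are estimated at the usual nonparametric rate. The latter also obtain root-$N$ inference on the average effect on the treated in one period. Averaging such entrywise bounds gives at best $N^{-s/(2s+d)}$. To our knowledge, the dependence of the minimax rate on the group, and in particular the middle regime, has not been established before.

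Several of our tools are borrowed.

- The main lower bound uses the information percolation method of Polyanskiy and Wu (2020) and Abbe and Boix-Adserà (2020). A second bound combines moment matching (Lepski, Nemirovski and Spokoiny, 1999) with the polynomial construction of Joffe (1974).
- Our estimator fits grouped factors, as in Ando and Bai (2016), and uses groups as an approximation device, as in Bonhomme, Lamadon and Manresa (2022). Its correction for heteroskedasticity adapts Hartley, Rao and Kiefer (1969).
- The stochastic term in Lemma B.2 corresponds to the information threshold for Gaussian clustering in Even, Giraud and Verzelen (2024). Pilliat, Carpentier and Verzelen (2023) found in a ranking model that latent structure can be learned faster than the matrix. The denominator $4s+d$ is familiar from quadratic functionals (Bickel and Ritov, 1988).

Section 2 describes the estimators and the main idea. Section 3 states the results, Section 4 applies them to treatment effects, and Section 5 concludes. Proofs are in the Appendix.

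We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\circ$ for the entrywise product. The $t$th column of $M$ is $M_t$.

## 2 Model and Estimation

Let $\omega_{it}$ indicate that $y_{it}$ is observed, and let $p_i$ be its mean given $\zeta_i$. Put $\Omega=[\omega_{it}]$ and $\Pi=\operatorname{diag}(p_1,\dots,p_N)$. The data are $\Omega$ and $Z=\Omega\circ Y$. Let

$$q=\binom{\lceil s\rceil-1+d}{d}$$

be the number of monomials in $d$ variables of degree less than $s$.

### 2.1 Direct estimation with inverse probability weighting

With $n_i=\sum_{t\le T}\omega_{it}$ and $0/0=0$, define

$$\widehat\theta_{\rm dir}=\frac1{m\ell}\sum_{i\in\mathcal I}\sum_{t\in\mathcal T}\frac{Z_{it}}{n_i/T}.$$

This estimator is used for large groups.

### 2.2 Estimation procedure for smaller groups

Fix a number $K$ of labels. A *grouped loading matrix* $B$ has $N$ rows and $K$ blocks of $q$ columns. Each row vanishes outside one block, its label, and has entries in $\{0,1/T,\dots,1\}$. Let $P_B$ be the projection onto the column space of $B$, and let $R_B=I-P_B$. Let $\mathcal B$ be the finite set of such matrices with $\max_i(P_B)_{ii}\le1/9$. It is nonempty for $N\ge9$.

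For $B\in\mathcal B$, define

$$\lambda_B=(R_B\circ R_B)^{-1}\mathbf 1,\qquad A_B=R_B\operatorname{diag}(\lambda_B)R_B.$$

Lemma B.1 shows that $A_B$ is well defined, is comparable to $R_B$, and has unit diagonal. A subscript $o$ restricts a matrix to the periods outside $\mathcal T$. A bar averages its columns over $\mathcal T$.

**Algorithm 1.**

- **Step 1.** Choose $\widehat B\in\mathcal B$ to minimize $\operatorname{tr}(Z_o'A_BZ_o)$, breaking ties uniformly at random. Put $\widehat P=P_{\widehat B}$ and $\widehat R=I-\widehat P$.
- **Step 2.** Put $\widehat p_i=\max\{p_{\min},(T-\ell)^{-1}\sum_{t\notin\mathcal T}\omega_{it}\}$, where $p_{\min}$ is a known lower bound on the $p_i$.
- **Step 3.** Return $\widehat\theta_K=m^{-1}\sum_{i\in\mathcal I}(\widehat P\bar Z)_i/\widehat p_i$.

### 2.3 Discussion of the main idea

A fit with $K$ labels estimates each entry with variance of order $K/N$. Averaging over the group reduces this variance, which suggests a larger $K$ than one would use for a single entry. This helps only if a good loading space can be learned at a resolution where the fitted entries are very noisy.

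Such learning is possible. Since $A_B$ has unit diagonal, the expected contribution of the noise to the criterion is the same for every $B$. Only its fluctuation matters. Per entry, this has order $\sqrt{K/(NT)}+1/T$, up to logarithms. Balancing the first term against the squared approximation error $K^{-2s/d}$ gives the rate $(NT)^{-s/(4s+d)}$.

The lower bound arises from the same balance. Split the latent space into about $K$ cells and place in each a separate factor of amplitude $\delta\asymp K^{-s/d}$. Align all these factors on the target group, so that averaging does not cancel them. Information about their common sign travels along paths that alternate between units and periods. Each additional unit and period multiplies the contribution of these paths by about $\delta^4NT/K$. When this number is small, the whole panel is hardly more informative than the group's own outcomes.

## 3 Asymptotic Results

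Fix $s,L,\sigma>0$, $d\ge1$, $p_{\min}\in(0,1/2]$, $\gamma\ge4$, $\kappa>1$ and $\mu\ge8(q+2)$. Throughout, $N^{1/\kappa}\le T\le N^\kappa$ and $N$ is sufficiently large. Constants $c,C$ may depend on these fixed parameters, but not on $N$, $T$ or the group.

**Assumption 3.1 (Smoothness).** Each $h_t:[0,1]^d\to\mathbb R$ is deterministic. Its partial derivatives of orders $0,\dots,\lceil s\rceil-1$ are bounded by $L$. Those of the highest order are Hölder continuous with exponent $s+1-\lceil s\rceil$ and constant $L$.

**Assumption 3.2 (Sampling and overlap).**

(i) The $\zeta_i$ are independent. They have a common density $f_1\le\gamma$ for $i\in\mathcal I$, and a common density $f_0\ge1/\gamma$ on $[0,1]^d$ for $i\notin\mathcal I$.

(ii) Given the states, all $\omega_{it}$ and $\varepsilon_{it}$ are mutually independent. We have $p_i=p(\zeta_i)$ for a measurable function $p\ge p_{\min}$. The conditional law of $\varepsilon_{it}$ depends only on $(t,\zeta_i)$, has mean zero, and satisfies $\mathbb E[e^{u\varepsilon_{it}}\mid\zeta_i]\le e^{u^2\sigma^2/2}$ for all $u$.

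Thus the target units may differ systematically from the others. The densities, observation probabilities and noise variances are unknown and need not be smooth.

**Assumption 3.3 (Local incoherence).** With probability at least $1-1/(NT)$, every $w\in\mathbb R^N$ with at most $q+1$ nonzero entries satisfies

$$\max_{t\le T}(w'M_t)^2\le\frac\mu T\sum_{t\le T}(w'M_t)^2.$$

This says that any $q+1$ rows of $M$ have incoherent right singular vectors. It places no lower bound on singular values. If $M$ has rank $k$ and is $\mu_0$-incoherent in the sense of CKL, the Cauchy–Schwarz inequality gives the condition with $\mu=\mu_0k$. Some such link between periods is needed: without it, no estimator improves on $(m\ell)^{-1/2}$ (Remark A.1).

Let $\mathcal P$ be the class of models satisfying Assumptions 3.1–3.3, and define

$$\mathcal R=\inf_{\widehat\theta}\sup_{\mathcal P}\big\{\mathbb E(\widehat\theta-\theta)^2\big\}^{1/2}.$$

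### 3.1 Lower bound

Let $\underline r$ be defined as $r$ in (1.2), with $T^{-1/2}$ replaced by $T^{-1/2}(\log T)^{-C_0}$, where $C_0=8s(\kappa+1)/d$.

**Theorem 3.1.** *There is $c>0$ with the following property. For every group, every estimator $\widehat\theta$ and every $p\in[p_{\min},1]$, some model in $\mathcal P$ with $\mathcal N(0,\sigma^2)$ noise and $p_i\equiv p$ satisfies*

$$\mathbb P\big(|\widehat\theta-\theta|\ge c\,\underline r\big)\ge\tfrac14.$$

If $N\le T^{1+d/(2s)}$, then $T^{-1/2}\le(NT)^{-s/(4s+d)}$ and so $\underline r\ge r/2$. The theorem also applies to every larger class, including one that allows the clustered missingness of CKL.

### 3.2 Convergence rate

**Proposition 3.2.** *Uniformly over $\mathcal P$:*

*(i) $\mathbb E(\widehat\theta_{\rm dir}-\theta)^2\le C/(m\ell)$.*

*(ii) There is $c_1>0$ such that, if $m\le N/2$, $\ell\le T/(2\mu)$ and $K=k^d\le c_1N/\log N$ for a positive integer $k$, then*

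$$\mathbb E(\widehat\theta_K-\theta)^2\le C\Big(\frac K{Nm\ell}+\frac1{N\ell}+\Delta_K\Big),\qquad \Delta_K=K^{-2s/d}+\sqrt{\frac{K\log N}{NT}}+\frac{\log N}T.$$

**Theorem 3.3 (Minimax rate).** *For every group, $c\,\underline r\le\mathcal R\le C\,r\sqrt{\log N}$.*

The next result shows that a logarithmic factor is sometimes necessary.

**Theorem 3.4 (Exact order for one unit).** *Suppose $m=1$, $N\asymp T$ and $d<4s$. Uniformly over $1\le\ell\le T$,*

$$\mathcal R\asymp\min\Big\{\ell^{-1/2},\ (N\ell)^{-\frac s{2s+d}}+\Big(\frac{\log N}{NT}\Big)^{\frac s{4s+d}}\Big\}.$$

### 3.3 Consequences for inference

**Corollary 3.5.** *Suppose $N\asymp T$.*

*(i) $\mathcal R=O(r_0)$ if and only if $\max\{m,\ell\}\asymp N$. In that case $\widehat\theta_{\rm dir}$ attains $r_0$.*

*(ii) Any interval with coverage at least $0.9$ throughout $\mathcal P$ has length at least $c\,r$ with probability at least $0.15$ under some model in $\mathcal P$. There is such an interval of length at most $C\,r\sqrt{\log N}$.*

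These statements are consistent with the theorems of CKL, whose signal strength conditions are not imposed in $\mathcal P$. They show that no finite degree of smoothness can replace those conditions while preserving $r_0$, except for groups where direct averaging already attains it.

## 4 Application to Treatment Effect Estimation

Let $y_{it}^{(\iota)}=h_t^{(\iota)}(\zeta_i)+\varepsilon_{it}$, for $\iota\in\{0,1\}$, be potential outcomes. Given the states, treatments are independent of one another and of the noise, with probabilities $p(\zeta_i)\in[p_{\min},1-p_{\min}]$. We observe the treatments and the realized outcomes. The target is the average of $h_t^{(1)}(\zeta_i)-h_t^{(0)}(\zeta_i)$ over $\mathcal I\times\mathcal T$.

**Theorem 4.1.** *Over the models in which each arm satisfies Assumptions 3.1–3.3, the minimax root mean squared error for this target obeys the bounds of Theorems 3.3 and 3.4, under their respective conditions.*

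## 5 Conclusion

Over the class $\mathcal P$, borrowing from other units cannot push the error of a group average below the order $(NT)^{-s/(4s+d)}$. Greater accuracy requires a group large enough to supply it directly.

Our estimator uses the parameters of the class and requires exhaustive search. We do not show that its rate is attainable in polynomial time, and we do not derive a limiting distribution. In general, a logarithmic gap remains between our bounds.

# Appendix

## A Proof of the lower bound

### A.1 Two lemmas

Fix $\mathcal T_0\subseteq\mathcal T$ with $\lceil2\ell/3\rceil$ elements. Call the periods in $\mathcal F=\{1,\dots,T\}\setminus\mathcal T_0$ *free*. Their number $T_1$ is at least $T/4$. Put $\bar q=q+2$.

Let $K\ge2$ be a power of two, and consider $K$ *types*. An array $v\in\{\pm1\}^{K\times T}$ is *separated* if any two vectors among its rows and the all-ones vector either coincide up to sign, or have inner product over $\mathcal F$ at most $T_1/(2\bar q)$ in absolute value.

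A *prior* is a joint law of a uniform sign $\xi$, an array $v$ and a set $\mathcal C$ of $K/2$ types, such that

$$v_{ct}=\xi\qquad\text{for }c\in\mathcal C,\ t\in\mathcal T_0.$$

Given these, draw types $c_i$ independently, uniformly from $\mathcal C$ if $i\in\mathcal I$ and uniformly from all types otherwise. The *reduced experiment* observes

$$y^\circ_{it}=\delta v_{c_it}+\varepsilon_{it}$$

for all $i,t$, with independent $\mathcal N(0,\sigma^2)$ noise. Write $\eta=\delta^2/\sigma^2$.

**Lemma A.1.** *There is $c_0>0$ such that the following holds. Suppose that $\delta\le c_0K^{-s/d}$, that $v$ is separated with probability at least $11/12$, and that every guess of $\xi$ from $Y^\circ$ is wrong with probability at least $1/3$. Then the conclusion of Theorem 3.1 holds with $\delta/3$ in place of $c\,\underline r$.*

**Proof.** Let $k$ be the smallest power of two with $k^d\ge K$. Then $K$ divides $k^d$ and $k^d\le2^dK$. Split $[0,1]^d$ into $k^d$ equal cubes and assign equally many to each type.

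Fix a smooth $\varphi:\mathbb R^d\to[0,1]$, supported inside $(0,1)^d$ and equal to one on a set $V$ of volume $1/2$. On a cube of type $c$ with lower corner $z_0$, define

$$h_t(z)=L/2+\delta v_{ct}\,\varphi(k(z-z_0)).$$

The derivatives of order $j\le\lceil s\rceil$ of the perturbation are $O(\delta k^j)$. Hence Assumption 3.1 holds when $c_0$ is small. Take $f_0=1$. Take $f_1$ uniform on the copies of $V$ in the cubes with types in $\mathcal C$. Then $f_1\le4$, so Assumption 3.2 holds.

Suppose $v$ is separated and $w$ has at most $q+1$ nonzero entries. Then $w'M$ is a combination, with coefficient vector $\alpha$, of at most $\bar q$ sign vectors whose pairwise inner products over $\mathcal F$ are at most $T_1/(2\bar q)$ in absolute value. The Cauchy–Schwarz inequality and Gershgorin's theorem give

$$\max_t(w'M_t)^2\le\bar q\|\alpha\|^2,\qquad\sum_{t\in\mathcal F}(w'M_t)^2\ge\frac{T_1}2\|\alpha\|^2\ge\frac T8\|\alpha\|^2.$$

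Thus Assumption 3.3 holds.

The values $\varphi_i$ of the bump at $\zeta_i$ are independent of $(\xi,v,\mathcal C)$ and of the types. We can therefore simulate the outcomes from the reduced experiment as

$$y_{it}=L/2+\varphi_iy_{it}^\circ+(1-\varphi_i^2)^{1/2}\varepsilon_{it}',$$

with fresh $\mathcal N(0,\sigma^2)$ noise, and then delete entries independently.

Since $\varphi_i=1$ on $\mathcal I$, we have $\xi(\theta-L/2)\ge\delta/3$. Whenever $|\widehat\theta-\theta|<\delta/3$, the sign of $\widehat\theta-L/2$ recovers $\xi$. The error is therefore at least $\delta/3$ with probability at least $1/3$ under the prior. Discarding the arrays that are not separated leaves probability at least $1/4$. ∎

The best guess of $\xi$ has error probability $\{1-\mathbb E|\mathbb E(\xi\mid Y^\circ)|\}/2$. The last hypothesis of Lemma A.1 therefore follows from

$$\mathbb E\big[\mathbb E(\xi\mid Y^\circ)^2\big]\le1/9.\tag{A.1}$$

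The next lemma is the comparison behind information percolation. We include a proof of the version we need.

**Lemma A.2.** *Let $\xi,X_1,\dots,X_n$ be signs with any joint law, and let $\eta\le1$. Let $Y_e=\delta X_e+\varepsilon_e$, with independent $\mathcal N(0,\sigma^2)$ noise. Let $\widetilde Y_e$ reveal $X_e$ with probability $\eta$ and reveal nothing otherwise, independently over $e$. Then $\mathbb E[\mathbb E(\xi\mid Y)^2]\le\mathbb E[\mathbb E(\xi\mid\widetilde Y)^2]$.*

**Proof.** Replace $Y_e$ by $\widetilde Y_e$ one coordinate at a time, conditioning throughout on the other current observations. Write $\mathbb E(\xi\mid X_e)=\alpha+\beta X_e$. For $J=Y_e$ or $J=\widetilde Y_e$,

$$\mathbb E[\mathbb E(\xi\mid J)^2]=(\mathbb E\xi)^2+\beta^2\operatorname{Var}\{\mathbb E(X_e\mid J)\}.$$

For $J=\widetilde Y_e$, the last variance equals $\eta\operatorname{Var}(X_e)$. For $J=Y_e$, let $g_\pm$ be the two conditional densities and $g$ the marginal density. By Cauchy–Schwarz,

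$$\mathbb E\operatorname{Var}(X_e\mid Y_e)=\operatorname{Var}(X_e)\int\frac{g_+g_-}{g}\ge\operatorname{Var}(X_e)\Big(\int\sqrt{g_+g_-}\Big)^2=e^{-\eta}\operatorname{Var}(X_e).$$

Hence $\operatorname{Var}\{\mathbb E(X_e\mid Y_e)\}\le\eta\operatorname{Var}(X_e)$. ∎

### A.2 Proof of Theorem 3.1

It suffices to verify the hypotheses of Lemma A.1 with

$$\delta=c\min\{(m\ell)^{-1/2},\rho_*\}$$

for each of the four summands $\rho_*$ in the definition of $\underline r$, where $c$ is small.

**Step 1: a prior for the first three summands.** Write types as pairs $(g,x)$, with $g\le K/2$ and $x=\pm1$. Let $u_{gt}$ be independent uniform signs for $t\in\mathcal F$, independent of $\xi$. Put $u_{gt}=\xi$ for $t\in\mathcal T_0$. Set

$$v_{(g,x),t}=x\,u_{gt},\qquad\mathcal C=\{(g,x):x=1\}.$$

By Hoeffding's inequality, separation fails with probability at most $2K^2\exp\{-T_1/(8\bar q^2)\}$. This tends to zero when $K$ is at most polynomial in $N$.

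Write $c_i=(g_i,x_i)$ and reveal all $g_i$. They are independent, uniform, and independent of the signs. Apply Lemma A.2 conditionally on them. Each product $x_iu_{g_it}$ is now revealed with probability $\eta$.

Form a graph whose vertices are the units $i$ and the pairs $(g,t)$. Join $i$ to $(g_i,t)$ when their product is revealed. Let $\mathcal U$ be the union of the components containing a vertex $(g,t)$ with $t\in\mathcal T_0$. Let $\mathcal O$ be the event that $\mathcal U$ contains a unit of $\mathcal I$.

Outside $\mathcal O$, reversing $\xi$ and all signs in $\mathcal U$ preserves the prior and every revealed product. The posterior mean of $\xi$ is then zero. Consequently,

$$\mathbb E[\mathbb E(\xi\mid Y^\circ)^2]\le\mathbb P(\mathcal O).$$

**Step 2: bounding the connection probability.** Put $n=2N/K$. On $\mathcal O$, some simple path starts in $\mathcal I$, passes through $j\ge0$ free periods and $j$ further units, and ends in $\mathcal T_0$. All its units have the same $g_i$, and it has $2j+1$ edges. Counting such paths gives

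$$\mathbb P(\mathcal O)\le\eta m\ell\sum_{j\ge0}(\eta^2nT)^j.\tag{A.2}$$

The event also requires a revealed entry in $\mathcal T_0$ for a unit sharing its $g_i$ with a member of $\mathcal I$. Hence

$$\mathbb P(\mathcal O)\le\eta\ell\min\{m(1+n),N\}.\tag{A.3}$$

We always have $\eta m\ell\le c^2/\sigma^2$. Choose the power of two $K$ as follows.

- For $\rho_*=(NT)^{-s/(4s+d)}$, take $K\asymp(NT)^{d/(4s+d)}$. Then $\eta^2nT\le Cc^4$, and we use (A.2).
- For $\rho_*=(Nm\ell)^{-s/(2s+d)}$, take $K\asymp(Nm\ell)^{d/(2s+d)}$. Then $\eta m\ell n\le Cc^2$, and we use (A.3).
- For $\rho_*=(N\ell)^{-1/2}$, take $K=2$. Then $\eta\ell N\le Cc^2$, and we use (A.3).

In each case, small $c$ gives both (A.1) and $\delta\le c_0K^{-s/d}$.

**Step 3: a prior for $\rho_*=T^{-1/2}(\log T)^{-C_0}$.** Put

$$j=\Big\lfloor\frac{d\log T}{4s\log\log T}\Big\rfloor.$$

Choose a field $\mathbb F$ of size $\nu=2^b$ with $4\bar qj\le\nu<8\bar qj$, and identify its additive group with $\{0,1\}^b$. The types are the polynomials

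$$g(x)=g_0+g_1x+\dots+g_{j-1}x^{j-1}+\epsilon x^j,\qquad g_0,\dots,g_{j-1}\in\mathbb F,\quad\epsilon\in\{0,1\}.$$

For large $T$ we have $\nu\le\log T$, so $K=2\nu^j\le T^{d/(2s)}$. Thus $\delta\le c_0K^{-s/d}$ for small $c$.

Assign the $\nu^2$ pairs $(x,\alpha)\in\mathbb F\times\{0,1\}^b$ cyclically to the free periods. Put $v_{gt}=(-1)^{\alpha\cdot g(x)}$ in those periods and $v_{gt}=(-1)^\epsilon$ on $\mathcal T_0$. Let $\mathcal C=\{g:(-1)^\epsilon=\xi\}$.

Over a full cycle, the average product of two distinct rows is the fraction of points where their polynomials agree. This is at most $j/\nu\le1/(4\bar q)$. An incomplete cycle adds at most $\nu^2\le T_1/(4\bar q)$ to the absolute inner product. The zero polynomial gives the all-ones row. Hence $v$ is separated.

**Step 4: moment matching.** The array in Step 3 is deterministic. The units are therefore independent given $\xi$, and only those in $\mathcal I$ have laws depending on it.

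Let $G_\pm$ be the density of such a unit's free outcomes given $\xi=\pm1$, and let $G_0$ be the density of pure noise. Under either sign, the values of $g$ at any $j$ distinct points are independent and uniform. Thus the vector $v_g$, restricted to $\mathcal F$, has the same moments up to order $j$ under both signs. Expanding the Gaussian likelihood ratios and using $\eta T\le1$ gives

$$\int\frac{(G_+-G_-)^2}{G_0}=\sum_{k>j}\frac{\eta^k}{k!}\big\|\mathbb E_+v_g^{\otimes k}-\mathbb E_-v_g^{\otimes k}\big\|_F^2\le4\sum_{k>j}\frac{(\eta T)^k}{k!}\le4(\eta T)^j.$$

By Cauchy–Schwarz, the total variation distance between $G_+$ and $G_-$ is at most $(\eta T)^{j/2}$. Given $\xi$, the outcomes in $\mathcal I\times\mathcal T_0$ are independent of the rest and have mean $\xi\delta$. The total variation distance between the two experiments is therefore at most

$$m(\eta T)^{j/2}+\sqrt{\eta m\ell}\le T^\kappa(\log T)^{-C_0j}+c/\sigma\le T^{-1}+c/\sigma.$$

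Here we used $c\le\sigma$ and $j\log\log T\ge d\log T/(8s)$. For small $c$ the distance is at most $1/3$, so every guess errs with probability at least $1/3$. Lemma A.1 completes the proof. ∎

**Remark A.1.** If Assumption 3.3 is dropped, take two types $x=\pm1$, with $v_{xt}=x$ on $\mathcal T$, $v_{xt}=0$ elsewhere, and $\mathcal C=\{\xi\}$. Only the group's own outcomes depend on $\xi$. The same embedding then gives a lower bound of order $(m\ell)^{-1/2}$.

## B Proof of the upper bound

Write $Z=\Theta+W$, where $\Theta=\Pi M$. Given the states, $W$ has independent centered entries with uniformly bounded sub-Gaussian norms. We use two standard inequalities.

**Hanson–Wright** (Rudelson and Vershynin, 2013). Let $X$ have independent centered coordinates with sub-Gaussian norms at most $b$, and let $H$ be a fixed matrix. For $\tau>0$, with probability at least $1-2e^{-\tau}$,

$$|X'HX-\mathbb EX'HX|\le Cb^2(\|H\|_F\sqrt\tau+\|H\|\tau).$$

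**Matrix Chernoff** (Tropp, 2012). Let $X_i$ be independent positive semidefinite $q\times q$ matrices with $\|X_i\|\le b$ and $\sum_i\mathbb EX_i\succeq uI$. Then $\sum_iX_i\succeq(u/2)I$ with probability at least $1-qe^{-u/(8b)}$.

### B.1 Important lemmas

**Lemma B.1.** *For $B\in\mathcal B$, the matrix $A_B$ is well defined, has unit diagonal, and satisfies*

$$\tfrac12R_B\preceq A_B\preceq\tfrac32R_B,\qquad\|A_B-I\|\le1,\qquad\|A_B-I\|_F\le3\sqrt{qK}.$$

**Proof.** Drop the subscript. We have $R\circ R=I-D$, where $D=2\operatorname{diag}(P_{11},\dots,P_{NN})-P\circ P$. The absolute sum of row $i$ of $D$ is at most $3P_{ii}\le1/3$. Thus $\lambda=(I-D)^{-1}\mathbf1$ exists and $\max_i|\lambda_i|\le3/2$.

From $\lambda-\mathbf1=D\lambda$ we get $|\lambda_i-1|\le9P_{ii}/2\le1/2$. This proves the matrix inequalities and the operator norm bound. Also $A_{ii}=\sum_jR_{ij}^2\lambda_j=1$. The Frobenius bound follows from $A-I=R\{\operatorname{diag}(\lambda)-I\}R-P$, together with $\sum_iP_{ii}^2\le qK/9$ and $\|P\|_F^2\le qK$. ∎

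**Lemma B.2.** *Under the conditions of Proposition 3.2(ii), $\|\widehat R\Theta_o\|_F^2\le CNT\Delta_K$ with probability at least $1-2/(NT)$.*

**Proof.** We first construct a good member of $\mathcal B$. Label each unit by its cube in the regular partition of $[0,1]^d$ into $K=k^d$ cubes. Let $u_i\in[0,1]^d$ be its rescaled position in that cube. Let $\phi(u)\in[0,1]^q$ list the monomials of degree less than $s$. Round $p_i\phi(u_i)$ down to the grid to obtain $\beta_i$, and let $B^*$ be the resulting grouped loading matrix.

Taylor's theorem gives bounded vectors $F_{ct}$ such that $\Theta_{it}=\beta_i'F_{ct}+O(k^{-s}+T^{-1})$ for every unit in cube $c$. Therefore

$$\|R_{B^*}\Theta_o\|_F^2\le CNT(K^{-2s/d}+T^{-2}).\tag{B.1}$$

For a unit vector $w$,

$$(w'\beta_i)^2\ge\tfrac12p_{\min}^2(w'\phi(u_i))^2-q/T^2.$$

The matrix $\int\phi\phi'\,du$ is positive definite, and at least $N/2$ units have density at least $1/\gamma$. Hence, for each cube,

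$$\sum_i\mathbb E\big[1\{\zeta_i\text{ lies in the cube}\}\beta_i\beta_i'\big]\succeq c(N/K)I.$$

Apply matrix Chernoff with $b=q$ and take a union bound over cubes. If $c_1$ is small, then with probability at least $1-1/(NT)$ all diagonal entries of $P_{B^*}$ are at most $CK/N\le1/9$. On this event, $B^*\in\mathcal B$.

Now condition on the states and put $Q(B)=\operatorname{tr}(\Theta_o'A_B\Theta_o)$. Then

$$\operatorname{tr}(Z_o'A_BZ_o)-\|W_o\|_F^2=Q(B)+2\operatorname{tr}(\Theta_o'A_BW_o)+\operatorname{tr}\{W_o'(A_B-I)W_o\}.$$

The last term has mean zero because $A_B-I$ has zero diagonal. By Hanson–Wright and Lemma B.1, its absolute value is at most $C(\sqrt{KT\tau}+\tau)$ with probability at least $1-2e^{-\tau}$. With the same probability, the absolute value of the linear term is at most

$$C\|A_B\Theta_o\|_F\sqrt\tau\le\tfrac12Q(B)+C'\tau,$$

since $\|A_B\Theta_o\|_F^2\le\tfrac32Q(B)$.

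We have $|\mathcal B|\le\{K(T+1)^q\}^N$. Take $\tau=\log(4NT|\mathcal B|)\le CN\log N$. Both bounds then hold for all $B\in\mathcal B$ with probability at least $1-1/(NT)$. Comparing $\widehat B$ with $B^*$ gives

$$Q(\widehat B)\le3Q(B^*)+C\big(\sqrt{KNT\log N}+N\log N\big).$$

Lemma B.1 and (B.1) finish the proof. ∎

The next lemma transfers this bound to the target periods.

**Lemma B.3.** *On the event in Assumption 3.3, if $\ell\le T/(2\mu)$, then $\|R_B\bar\Theta\|^2\le(2\mu/T)\|R_B\Theta_o\|_F^2$ for every $B\in\mathcal B$.*

**Proof.** The matrix $R_B$ is block diagonal by label. Within one block, let $U$ be an orthonormal basis of the loading space, with $j\le q$ columns. The Cauchy–Binet formula gives

$$y'(I-UU')y=\det\big([U,y]'[U,y]\big)=\sum_{|J|=j+1}\det\big([U,y]_J\big)^2,$$

where $J$ ranges over sets of rows. Each minor is a linear form in at most $q+1$ coordinates of $y$. Thus $\|R_By\|^2$ is a sum of squares of such forms.

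Multiplication by $\Pi$ preserves supports. Applying Assumption 3.3 to each form gives

$$\max_t\|R_B\Theta_t\|^2\le\frac\mu T\|R_B\Theta\|_F^2.$$

Summing over $\mathcal T$ shows that these periods contribute at most half of $\|R_B\Theta\|_F^2$. Hence $\|R_B\Theta\|_F^2\le2\|R_B\Theta_o\|_F^2$, and convexity gives the claim. ∎

### B.2 Proof of Proposition 3.2

**Part (i).** Given $\zeta_i$ and $n_i\ge1$, the observed periods of unit $i$ are a simple random sample of size $n_i$. Thus $(T/n_i)\bar Z_i$ is unbiased for $\bar M_i$, with variance at most $(L^2+\sigma^2)T/(n_i\ell)$. Also,

$$\mathbb E\big[(T/n_i)1\{n_i\ge1\}\big]\le\mathbb E\big[2T/(n_i+1)\big]\le2/p_{\min}.$$

The error for each unit therefore has second moment at most $C/\ell$. Its mean is at most $L(1-p_{\min})^T$ in absolute value. These errors are independent across units, and $m\ell\le T^{\kappa+1}$, so (i) follows.

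**Part (ii), Step 1: exchangeability.** Since $f_0\ge\gamma^{-2}f_1$, each state outside $\mathcal I$ can be generated by drawing from $f_1$ with probability $\gamma^{-2}$, and from a residual density otherwise. Let $\mathcal S\supseteq\mathcal I$ be the set of all units drawn from $f_1$, and put $S=|\mathcal S|$. Then $S$ stochastically dominates $1+\mathrm{Binomial}(N-1,\gamma^{-2})$, so

$$\mathbb E(1/S)\le\gamma^2/N.\tag{B.2}$$

Given $\mathcal S$, its units are exchangeable. For fixed $K$, Steps 1 and 2 of Algorithm 1 treat all units symmetrically. Put $a=\mathbf1_{\mathcal I}/m$. If $H$ is a random positive semidefinite matrix whose conditional law is invariant under permutations of $\mathcal S$, then

$$\mathbb E(a'Ha)\le\mathbb E\Big[\frac{\operatorname{tr}(H)/m+\|H\|}{S}\Big].\tag{B.3}$$

To see this, average over those permutations. The diagonal entries contribute at most $\operatorname{tr}(H)/(mS)$. When $m\ge2$, the other entries contribute at most

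$$\frac{m-1}m\cdot\frac{\mathbf1_{\mathcal S}'H\mathbf1_{\mathcal S}}{S(S-1)}\le\frac{\|H\|}S.$$

**Step 2: error decomposition.** With $\widehat\Pi=\operatorname{diag}(\widehat p_i)$,

$$\widehat\theta_K-\theta=a'\widehat\Pi^{-1}\widehat P\bar W-a'\widehat\Pi^{-1}\widehat R\bar\Theta+a'(\widehat\Pi^{-1}-\Pi^{-1})\bar\Theta.$$

Given the states, $\bar W$ is independent of $(\widehat P,\widehat\Pi)$. Its coordinates are independent and centered, with variances at most $C/\ell$. Apply (B.3) to $H=\widehat\Pi^{-1}\widehat P\widehat\Pi^{-1}$, which has trace at most $CK$ and norm at most $C$. By (B.2), the first term has second moment at most

$$C\Big(\frac K{Nm\ell}+\frac1{N\ell}\Big).$$

For the second term, apply (B.3) to $H=bb'$, where $b=\widehat\Pi^{-1}\widehat R\bar\Theta$. Lemmas B.2 and B.3 give $\|b\|^2\le CN\Delta_K$ with probability at least $1-3/(NT)$. We always have $\|b\|^2\le CN$. The second moment is therefore at most

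$$2\mathbb E(\|b\|^2/S)\le C\Delta_K+C/T.$$

Finally, $\mathbb E(\widehat p_i-p_i)^2\le C/T$ and $\widehat p_i,p_i\ge p_{\min}$. The third term thus has second moment at most $C/T$. Since $1/T\le\Delta_K$, part (ii) follows. ∎

## C Remaining proofs

**Proof of Theorem 3.3.** The lower bound follows from Theorem 3.1. By Proposition 3.2(i), it remains to show $\mathcal R\le C\rho\sqrt{\log N}$. Put

$$K_1=(Nm\ell)^{\frac d{2s+d}},\qquad K_0=\min\big\{K_1,(NT/\log N)^{\frac d{4s+d}}\big\}.$$

The direct estimator suffices in three cases:

- If $m>N/2$, then $1/(m\ell)\le2/(N\ell)$.
- If $\ell>T/(2\mu)$, then $1/(m\ell)\le2\mu/T$.
- If $K_0>c_1N/\log N$, then $1/(m\ell)=(N/K_1)K_1^{-2s/d}\le C\rho^2\log N$.

Otherwise, use Algorithm 1 with $K=\lfloor K_0^{1/d}\rfloor^d\in[2^{-d}K_0,K_0]$. Both $K/(Nm\ell)$ and $\sqrt{K\log N/(NT)}$ are at most $K_0^{-2s/d}$. Proposition 3.2(ii) gives

$$\mathcal R\le C\Big\{(Nm\ell)^{-\frac s{2s+d}}+(N\ell)^{-\frac12}+\Big(\frac{\log N}{NT}\Big)^{\frac s{4s+d}}+\sqrt{\frac{\log N}T}\Big\},\tag{C.1}$$

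which proves the claim. ∎

**Proof of Theorem 3.4.** Here $K_0=o(N/\log N)$, and the second and fourth terms of (C.1) are dominated by the first and third. Together with Proposition 3.2(i), this gives the upper bound for $\ell\le T/(2\mu)$. For larger $\ell$, the stated minimum is $\ell^{-1/2}$, and the direct estimator attains it.

For the lower bound, by Theorem 3.1 it suffices to apply Lemma A.1 with

$$\delta=c\min\big\{\ell^{-1/2},(\log N/(NT))^{s/(4s+d)}\big\}.$$

Take $K=2^b\asymp(NT/\log N)^{d/(4s+d)}$. Then $K\le N$, $b\asymp\log N$, and $\delta\le c_0K^{-s/d}$ for small $c$.

Identify the types with $\{\pm1\}^b$. On $\mathcal F$, let the entries of $v$ be independent uniform signs. On $\mathcal T_0$, let each row equal the first coordinate of its type. Let $\mathcal C$ contain the types with first coordinate $\xi$. Hoeffding's inequality gives separation with probability tending to one.

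Take $\mathcal I=\{N\}$, and let $x_i$ be the first coordinate of $c_i$. Then $\xi=x_N$, and unconditionally all types are independent and uniform. Add $N$ further units with uniform types. Let $Y^+$ contain the free outcomes of all $2N$ units, and write $I(\cdot\,;\cdot)$ for mutual information.

Given the types, the blocks of $Y^+$ indexed by a type and a period are independent. A block of $n$ units has $1+\chi^2=\cosh(\eta n)$ relative to pure noise. Its Kullback–Leibler divergence from pure noise is therefore at most $\eta^2n^2/2$. Each type count satisfies $\mathbb En^2\le6N^2/K^2$, so

$$I(c_1,\dots,c_{2N};Y^+)\le3\eta^2N^2T/K.$$

The $b$ coordinate vectors of the types are independent and play symmetric roles in $Y^+$. Their mutual informations with $Y^+$ are thus equal, and their sum is at most the last display. Hence

$$I(x_1,\dots,x_{2N};Y^+)\le3\eta^2N^2T/(Kb).$$

By the chain rule and independence, the left side equals $\sum_iI(x_i;Y^+,x_1,\dots,x_{i-1})$. By exchangeability, each summand with $i\ge N$ is at least the summand with $i=N$. Therefore

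$$I(\xi;Y^+,x_1,\dots,x_{N-1})\le3\eta^2NT/(Kb).$$

The other units' outcomes in $\mathcal T_0$ can be simulated from $x_1,\dots,x_{N-1}$. The target unit's outcomes in $\mathcal T_0$ are independent of all these variables given $\xi$, and add at most $\eta\ell/2$. Pinsker's inequality now gives

$$\mathbb E[\mathbb E(\xi\mid Y^\circ)^2]\le2I(\xi;Y^\circ)\le\frac{6\eta^2NT}{Kb}+\eta\ell\le C(c^4+c^2).$$

For small $c$, this proves (A.1). ∎

**Proof of Corollary 3.5.** When $N\asymp T$, we have $\underline r\asymp r$ and

$$\frac{(m\ell)^{-1/2}}{r_0}\asymp\sqrt{\frac N{\max\{m,\ell\}}},\qquad\frac\rho{r_0}\ge cN^{d/(8s+2d)}.$$

Theorem 3.1 and Proposition 3.2(i) give (i). For the first claim in (ii), apply Theorem 3.1 to the midpoint of the interval and subtract the probability of noncoverage. The second claim follows from Theorem 3.3 and Markov's inequality applied to the squared error. ∎

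**Proof of Theorem 4.1.** For the upper bounds, estimate the two arms separately and subtract. For the lower bounds, take $h_t^{(0)}\equiv0$ and treatment probability $1/2$, and use the models constructed above for the treated arm. The control outcomes are then independent noise and can be simulated. ∎

## References

Abbe, E. and Boix-Adserà, E. (2020). An information-percolation bound for spin synchronization on general graphs. *Annals of Applied Probability*.

Ando, T. and Bai, J. (2016). Panel data models with grouped factor structure under unknown group membership. *Journal of Applied Econometrics*.

Bickel, P. and Ritov, Y. (1988). Estimating integrated squared density derivatives. *Sankhyā A*.

Bonhomme, S., Lamadon, T. and Manresa, E. (2022). Discretizing unobserved heterogeneity. *Econometrica*.

Bordino, A., Berrett, T. and Klopp, O. (2026). Estimation of linear functionals in multilayer panels under staggered adoption. arXiv:2607.06330.

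Chen, Y., Fan, J., Ma, C. and Yan, Y. (2019). Inference and uncertainty quantification for noisy matrix completion. *PNAS*.

Chernozhukov, V., Hansen, C., Liao, Y. and Zhu, Y. (2023). Inference for low-rank models. *Annals of Statistics*.

Choi, J., Kwon, H. and Liao, Y. (2023). Inference for low-rank completion without sample splitting with application to treatment effect estimation. arXiv:2307.16370.

Deaner, B., Hsiang, C.-W. and Zeleneev, A. (2025, revised 2026). Simple specification-free causal inference in large panels. arXiv:2503.20769.

Even, B., Giraud, C. and Verzelen, N. (2024). Computation-information gap in high-dimensional clustering. *Conference on Learning Theory*.

Feng, Y. (2023, revised 2026). Optimal estimation of large-dimensional nonlinear factor models. arXiv:2311.07243.

Hartley, H., Rao, J. and Kiefer, G. (1969). Variance estimation with one unit per stratum. *Journal of the American Statistical Association*.

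Joffe, A. (1974). On a set of almost deterministic $k$-independent random variables. *Annals of Probability*.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*.

Pilliat, E., Carpentier, A. and Verzelen, N. (2023). Optimal permutation estimation in crowd-sourcing problems. *Annals of Statistics*.

Polyanskiy, Y. and Wu, Y. (2020). Application of the information-percolation method to reconstruction problems on graphs. *Mathematical Statistics and Learning*.

Rudelson, M. and Vershynin, R. (2013). Hanson–Wright inequality and sub-Gaussian concentration. *Electronic Communications in Probability*.

Tropp, J. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*.

Xia, D. and Yuan, M. (2021). Statistical inferences of linear forms for noisy matrix completion. *Journal of the Royal Statistical Society, Series B*.

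Xiang, Y., Zhang, T., Wang, X., Shojaie, A. and Simon, N. (2021). On the optimality of nuclear-norm-based matrix completion for problems with smooth non-linear structure. arXiv:2105.01874.

Zhu, Y. (2019). How well can we learn large factor models without assuming strong factors? Preprint.
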